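# Convergence and Consistency of 3D Point Feature SLAM without Linearization: An Unbiased Filter and a Critical Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the actual estimation error in 3D point feature SLAM, without linearization or a small-noise assumption. We assume relative position observations, known data association, independent Gaussian noise of known covariance, and an unknown bounded route. Neither the route nor the observation schedule depends on the noise. To each map and schedule we attach an explicit exponent $\kappa\in[0,\infty]$. Let the rotation odometry have isotropic noise of variance $s^2$ per axis and step. If $s^2<\kappa/3$, a recursive filter followed by a geometric fit recovers the map almost surely, up to a rigid motion. If $s^2>3\kappa$, there is a non-congruent map that no algorithm can distinguish from the true one on all bounded routes. These constants do not depend on the number of landmarks or on the other noise levels. For two alternately observed rooms and yaw-only rotation noise, the threshold is exactly $\kappa$. Given bounds on speed and sensor range, the filter is consistent at every noise level: its estimates of squared distances and signed volumes are unbiased, its reported variances bound the true ones, and its confidence intervals hold at all times simultaneously. On some schedules, the EKF with ground truth Jacobians reports vanishing uncertainty for a map that is not identifiable.

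## I. INTRODUCTION

A SLAM filter is expected to be convergent, so that its map becomes exact, and consistent, so that it does not understate its error. The standard extended Kalman filter (EKF) is known to be inconsistent [1], [2]. One cause is its treatment of the unobservable world frame. Observability-constrained [3], invariant [4] and affine [5] EKFs remove this cause, but they still linearize.

Convergence has mainly been studied through the reported covariance. Dissanayake et al. [6] treated linear models. Mourikis and Roumeliotis [7] bounded the covariance from above, and Huang and Dissanayake [8] treated nonlinear models with ground truth Jacobians. Zhang et al. [9] removed the ground truth assumption for the 3D right-invariant EKF (RI-EKF), when the robot is stationary or takes one step. They also proved that its output is invariant under stochastic rigid body transformations, and argued that this invariance is closely tied to consistency.

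More recent guarantees concern the error itself. They include robust error bounds for moving horizon estimation [10] and polytopes that contain the truth when the measurement errors lie in given sets [11]. These results do not determine when persistent random noise can be averaged away.

This paper asks when the map can be recovered at a fixed noise level, and whether one filter can recover it while remaining consistent. Under the model of Section II, the answers are as follows.

- An exponent $\kappa$, computed from the map and the observation times, determines the critical variance of isotropic rotation noise within a factor of three (Theorems 1 and 2). For two rooms and yaw-only noise it is the exact threshold (Theorem 3).
- The filter that gives the positive result is consistent for the rigid invariants of the map, on every schedule and at every noise level, given bounds on speed and range (Theorem 4).
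- The covariance computed with ground truth Jacobians can tend to zero when the map is not identifiable (Theorem 5 and Corollary 3).

The obstruction to convergence is a time-varying version of the stochastic rigid body transformation of [9].

Several ingredients are borrowed. Filtering the invariants of a map goes back to [12], [13], and moment estimators of squared distances are used in shape analysis [14]. Removing bias with imaginary noise is due to Stefanski [15]; for planar rotations it gives the multiplicative correction of [16]. Carlone and Censi [17] studied the ambiguity of whole turns in planar pose graphs. Our lower bound uses the smoothing of discrete Gaussians [18] and Le Cam's method [19]. To our knowledge, the convergence criterion and its attainment by a consistent filter are new.

Section II gives the model and Section III the filter. Sections IV and V analyze convergence and consistency. Section VI concludes, and the proofs are in the Appendix.

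**Notations:** $S(\mathbf x)\mathbf y=\mathbf x\times\mathbf y$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a set $Q$, $|Q|$ is its size. Rigid motions preserve orientation. Two maps are *congruent* if a rigid motion takes one to the other.

## II. PROBLEM STATEMENT

The map is $\mathbf f=(\mathbf f^1,\dots,\mathbf f^N)\in(\mathbb R^3)^N$, with $N\ge2$. The robot pose evolves as

$$
\mathbf R_{n+1}=\mathbf R_n\exp S(\mathbf w_n),\qquad \mathbf p_{n+1}=\mathbf p_n+\mathbf R_n\mathbf v_n .
$$

The odometry and the observations are

$$
\tilde{\mathbf w}_n=\mathbf w_n+\boldsymbol\epsilon^w_n,\qquad
\tilde{\mathbf v}_n=\mathbf v_n+\boldsymbol\epsilon^v_n,\qquad
\mathbf z^i_n=\mathbf R_n^\top(\mathbf f^i-\mathbf p_n)+\boldsymbol\xi^i_n\quad(i\in O_n).
$$

The noise vectors are independent centered Gaussians. Their covariances $\boldsymbol\Phi^w_n,\boldsymbol\Phi^v_n,\boldsymbol\Psi^i_n$ are given and uniformly bounded, and each $\boldsymbol\Psi^i_n$ is nonsingular. We put

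$$
\gamma=\sup_n\operatorname{tr}\boldsymbol\Phi^w_n .
$$

The *route* consists of the initial pose and the increments $(\mathbf w_n,\mathbf v_n)$. It is fixed and unknown, and the data are generated from it, as in the Monte Carlo tests of [9]. A route is *bounded* if its positions and increments are bounded.

The *schedule* $(O_n)_{n\ge0}$ is an arbitrary fixed sequence of sets of landmarks, which may be empty. As in [9], there is no visibility model, so the mere fact that a landmark is seen carries no information.

Let $\mathcal Q$ be the family of sets of two or four landmarks. Their *invariants* are the squared distances and signed volumes

$$
\theta_{\{i,j\}}=|\mathbf f^i-\mathbf f^j|^2,\qquad
\theta_{\{i,j,k,l\}}=\det(\mathbf f^j-\mathbf f^i,\ \mathbf f^k-\mathbf f^i,\ \mathbf f^l-\mathbf f^i),
$$

where $i<j<k<l$. They determine the map up to congruence (Lemma 1).

**Definition 1.** Two maps are *distinguishable* if there are tests, possibly randomized and based on the data up to time $n$, whose error probability tends to zero under either map on every bounded route. A map is *identifiable* if it is distinguishable from every map not congruent to it.

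This is a weak requirement, since the tests know both candidates and have unlimited memory and time. If two non-congruent maps are not distinguishable, no estimator converges in probability for both of them on all bounded routes.

## III. THE TOUR FILTER

### A. Tours

**Definition 2.** For $Q\in\mathcal Q$, a *$Q$-tour* is an interval of times $[a,b]$ in which every landmark of $Q$ is seen, and which is minimal with this property. Its length is $b-a$. The lengths of the successive $Q$-tours are denoted by $\ell^Q_1,\ell^Q_2,\dots$

Tours can be detected online. Let $a_n^Q$ be the oldest of the latest sighting times of the landmarks in $Q$, with $a_n^Q=-\infty$ until all have been seen. A tour ends at $n$ exactly when $a^Q_n>a^Q_{n-1}$, and that tour is $[a^Q_n,n]$.

The filter obtains one unbiased measurement of $\theta_Q$ from each tour and averages these measurements.

### B. Propagation and update

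*1) Rotation.* The measured rotation matrix is biased. We replace it by

$$
\mathbf U_n=\mathbb E_{\boldsymbol\zeta}\exp\big(-S(\tilde{\mathbf w}_n+\mathrm i\boldsymbol\zeta)\big),\qquad \boldsymbol\zeta\sim\mathcal N(\mathbf 0,\boldsymbol\Phi^w_n), \tag{1}
$$

where $\mathrm i^2=-1$. This is a deterministic function of $\tilde{\mathbf w}_n$, and it is real because $\boldsymbol\zeta$ is symmetric.

*2) Stored quantities.* For ordered tuples of one, two and three distinct landmarks, the filter stores a point, a line and a plane in the robot frame. If the landmarks have body coordinates $\mathbf q^1,\mathbf q^2,\mathbf q^3$, the noise-free values are

$$
\begin{aligned}
&\text{point:}&&\mathbf q=\mathbf q^1,&&\rho=|\mathbf q^1|^2,\\
&\text{line:}&&\mathbf d=\mathbf q^2-\mathbf q^1,&&\mathbf m=\mathbf q^1\times\mathbf q^2,\\
&\text{plane:}&&\mathbf e=(\mathbf q^2-\mathbf q^1)\times(\mathbf q^3-\mathbf q^1),&&c=\mathbf e\cdot\mathbf q^1 .
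\end{aligned}
$$

They are propagated as follows, with old values on the right and time indices omitted:

$$
\begin{aligned}
\mathbf q&\leftarrow\mathbf U(\mathbf q-\tilde{\mathbf v}),&
\rho&\leftarrow\rho-2\mathbf q\cdot\tilde{\mathbf v}+|\tilde{\mathbf v}|^2-\operatorname{tr}\boldsymbol\Phi^v,\\
\mathbf d&\leftarrow\mathbf U\mathbf d,&
\mathbf m&\leftarrow\mathbf U(\mathbf m-\tilde{\mathbf v}\times\mathbf d),\\
\mathbf e&\leftarrow\mathbf U\mathbf e,&
c&\leftarrow c-\mathbf e\cdot\tilde{\mathbf v}.
\end{aligned}\tag{2}
$$

*3) Sightings.* Let landmark $j$ be observed as $\mathbf z$, with covariance $\boldsymbol\Psi$. Its point is reset to $(\mathbf q,\rho)=(\mathbf z,|\mathbf z|^2-\operatorname{tr}\boldsymbol\Psi)$. Every stored point, line and plane whose tuple omits $j$ then overwrites the entries of that tuple extended by $j$:

$$
\begin{aligned}
&\text{from a point:}&&\mathbf d=\mathbf z-\mathbf q,\quad \mathbf m=\mathbf q\times\mathbf z,\quad
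\tilde\theta=\rho-2\mathbf q\cdot\mathbf z+|\mathbf z|^2-\operatorname{tr}\boldsymbol\Psi,\\
&\text{from a line:}&&\mathbf e=\mathbf m+\mathbf d\times\mathbf z,\quad c=\mathbf m\cdot\mathbf z,\\
&\text{from a plane:}&&\tilde\theta=\mathbf e\cdot\mathbf z-c .
\end{aligned}\tag{3}
$$

The scalars $\tilde\theta$ measure a squared distance and a signed volume.

*4) Weights.* Choose $D>0$, intended as a bound on the step length and the sensor range. Choose $\nu$ such that $\mathbb E|\boldsymbol\epsilon^v_n|^4$ and $\mathbb E|\boldsymbol\xi^i_n|^4$ never exceed $(\nu D)^4$. Put $K=1+3\nu^2$ and

$$
V_Q(\ell)=\big((\ell+|Q|)D\big)^{2p}\big(K^pe^{\gamma\ell}-1\big), \tag{4}
$$

with $p=2$ for pairs and $p=3$ for quadruples.

> **Algorithm 1: The tour filter.** Start with $I^Q=0$ and $\hat\theta^Q=0$ for all $Q$. At time $n$:
>
> **Propagation:** Apply (2) to the stored points, lines and planes.
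>
> **Update:** Process the sightings in $O_n$ one at a time, using (3).
>
> **Fusion:** For each $Q$ with a tour ending at $n$, let $\ell$ be its length. List $Q$ in the order in which its latest sightings were processed, and read $\tilde\theta$ from that tuple. For a quadruple, multiply it by the sign of the permutation. Set
> $$I^Q\leftarrow I^Q+\frac1{V_Q(\ell)},\qquad \hat\theta^Q\leftarrow\hat\theta^Q+\frac{\tilde\theta-\hat\theta^Q}{I^Q\,V_Q(\ell)},$$
> using the new $I^Q$ in the second formula.

Once $I^Q_n>0$, the filter reports the variance and the radius

$$
P^Q_n=\frac{|Q|}{I^Q_n},\qquad r^Q_n=\Big(32\big(1+\lceil\log_2I^Q_n\rceil^2\big)P^Q_n\Big)^{1/2}.
$$

When coordinates are needed, $\hat{\mathbf f}_n$ is any map $\mathbf g$ that comes within $1$ of the infimum of

$$
\max_{Q:\,I_n^Q>0}\ \frac{|\hat\theta^Q_n-\theta_Q(\mathbf g)|}{r^Q_n}. \tag{5}
$$

### C. Discussion

The recursion stores $O(N^4)$ numbers and takes $O(N^3)$ operations per propagation and per sighting, independently of $n$. The fit (5) is nonconvex, but it is never fed back into the recursion.

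Lines and planes are stored separately because two propagated points share odometry noise, so their cross product is in general biased. In (2) and (3), a stored quantity is only multiplied by data independent of it.

## IV. CONVERGENCE ANALYSIS

### A. The critical noise level

Define the exponent of $Q\in\mathcal Q$ by

$$
\kappa_Q=\inf\Big\{\lambda>0:\ \sum_k e^{-\lambda\ell^Q_k}<\infty\Big\},\qquad\inf\emptyset=\infty .
$$

For example, $\kappa_Q=\infty$ if infinitely many tours have bounded length. If $\ell^Q_k\sim b\log k$, then $\kappa_Q=1/b$. If $\ell^Q_k/\log k\to\infty$, then $\kappa_Q=0$.

For non-congruent maps put

$$
\kappa(\mathbf f,\mathbf f')=\max\{\kappa_Q:\theta_Q(\mathbf f)\ne\theta_Q(\mathbf f')\},\qquad
\kappa(\mathbf f)=\min_{\mathbf f'}\kappa(\mathbf f,\mathbf f'),
$$

where the minimum is over all $\mathbf f'$ not congruent to $\mathbf f$. Thus $\kappa(\mathbf f)>\lambda$ exactly when the invariants with $\kappa_Q>\lambda$ determine $\mathbf f$ up to congruence.

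**Theorem 1.** *Suppose $\gamma<\kappa(\mathbf f)$. Then $\mathbf f$ is identifiable. Moreover, on every bounded route and for any choice of $D$,*

$$
\min_{\mathcal T\in\mathbb{SE}(3)}\max_i|\mathcal T\hat{\mathbf f}^i_n-\mathbf f^i|\to0\quad\text{almost surely.}
$$

*Proof:* See Appendix C.

**Theorem 2.** *Let $\mathbf f,\mathbf f'$ be non-congruent. Suppose $\boldsymbol\Phi^w_n\succeq\gamma_0\mathbf I_3$ for all $n$, with $\gamma_0>3\kappa(\mathbf f,\mathbf f')$. Then there are $\delta>0$ and a probability distribution on bounded routes for each map, such that the two averaged error probabilities of any test, at any time, add up to at least $\delta$. In particular, $\mathbf f$ and $\mathbf f'$ are not distinguishable.*

*Proof:* See Appendix D.

**Corollary 1.** *Let $\boldsymbol\Phi^w_n=s^2\mathbf I_3$ with $s>0$, and keep the other covariances fixed. For every map and schedule there is a critical variance $s_c^2\in[0,\infty]$ such that the map is identifiable below it and not identifiable above it, and*

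$$
\frac{\kappa(\mathbf f)}3\ \le\ s_c^2\ \le\ 3\,\kappa(\mathbf f).
$$

*The map is identifiable for all $s$ if and only if $\kappa(\mathbf f)=\infty$, and for some $s$ if and only if $\kappa(\mathbf f)>0$.*

*Proof:* A test can add noise to its data, so identifiability is monotone in $s$. Apply Theorems 1 and 2 with $\gamma=3s^2$ and $\gamma_0=s^2$. ∎

*Remark 1.* The hypothesis of Theorem 1 is a rigidity condition. It holds if the pairs with $\kappa_Q>\gamma$ form a globally rigid framework and one quadruple with $\kappa_Q>\gamma$ has nonzero volume. For generic maps, global rigidity depends only on the graph [20].

### B. Scenario A: The robot patrols the map

**Corollary 2.** *Suppose every landmark is seen in any $T$ consecutive steps. Then the map estimate converges almost surely, up to rigid motion, at every noise level and on every bounded route. For $n\ge T$,*

$$
P^Q_n\le\frac{|Q|\,V_Q(T)}{\lfloor n/T\rfloor}.
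$$

*Proof:* Every tour is shorter than $T$, and each block of $T$ steps contains one. This gives the bound and shows that all $\kappa_Q=\infty$. ∎

No two landmarks need ever be visible together, and no initial guess is required.

### C. Scenario B: The robot alternates between two rooms

Split the landmarks into rooms $A$ and $B$, each containing three non-collinear points. At times $t_0<t_1<\cdots$ the robot sees all of $A$ and all of $B$ alternately. It sees nothing in between. The $k$-th *pass* has length $\ell_k=t_k-t_{k-1}$.

Sets within one room have exponent $\infty$. The tours of every other set are the passes. Hence $\kappa(\mathbf f)$ equals the exponent $\kappa$ of the sequence $(\ell_k)$.

**Theorem 3.** *Let the rotation noise be yaw-only, $\boldsymbol\Phi^w_n=\gamma\,\mathbf a\mathbf a^\top$ with $|\mathbf a|=1$. Let $\mathbf f'$ be obtained from $\mathbf f$ by a nontrivial rotation of room $B$ about any line.*

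1. *If $\gamma<\kappa$, the conclusions of Theorem 1 hold. If $\gamma>\kappa$, then $\mathbf f$ and $\mathbf f'$ are not distinguishable.*
2. *Let all passes have length $\ell$, with $\gamma\ell\ge5$. There are distributions on routes for which, after $k\le e^{\gamma\ell}/2000$ passes, the two averaged error probabilities of any test between $\mathbf f$ and $\mathbf f'$ add up to at least $0.4$.*

*Proof:* See Appendix E.

In part 2, the filter reports the variance $|Q|V_Q(\ell)/k$ for sets meeting both rooms. For fixed noise this is $O(\ell^6e^{\gamma\ell}/k)$, and Theorem 4 shows that it is valid. The number of passes needed is therefore $e^{\gamma\ell}$, up to a polynomial factor in $\ell$.

## V. CONSISTENCY ANALYSIS

### A. Consistency of the tour filter

**Theorem 4.** *Suppose $|\mathbf v_n|\le D$ for all $n$, and $|\mathbf f^i-\mathbf p_n|\le D$ whenever $i\in O_n$. For every schedule, noise level and $Q\in\mathcal Q$, and at all times with $I^Q_n>0$,*

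$$
\mathbb E\,\hat\theta^Q_n=\theta_Q(\mathbf f),\qquad \mathbb E\big(\hat\theta^Q_n-\theta_Q(\mathbf f)\big)^2\le P^Q_n .
$$

*For every $\beta\in(0,1)$,*

$$
\Pr\Big(|\hat\theta^Q_n-\theta_Q(\mathbf f)|\le r^Q_n/\sqrt\beta\ \text{ at all these times}\Big)\ge1-\beta. \tag{6}
$$

*The stored point of a landmark last seen $j$ steps ago is an unbiased estimate of its body coordinates, with mean squared error at most $(j+1)^2D^2(Ke^{\gamma j}-1)$.*

*Proof:* See Appendix B.

The normalized estimation error squared (NEES) of each invariant thus has mean at most one, on both sides of the critical noise level.

### B. Invariance and unobservability

The tour filter uses no world frame and no prior on it. Its output is therefore unchanged by the stochastic rigid body transformations of [9], which move the robot and the whole map together, once.

Theorem 2 rests on a transformation that changes with time. While the visible landmarks are collinear, or there are none, a robot can turn about a line through them without changing any observation. Odometry measures the total angle, but only its value modulo $2\pi$ affects the map. When the number of whole turns is unknown, the information about this value decays exponentially with the duration of the turn. A linearized model does not contain this ambiguity, as the next result shows.

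### C. The EKF with ground truth Jacobians

Call the EKF with all Jacobians evaluated at the ground truth the *ideal EKF*. Let $P^{Q,*}_n$ be the variance it reports for the linearization of $\theta_Q$.

**Theorem 5.** *On every bounded route there is a constant $C$ such that*

$$
P^{Q,*}_n\le C\Big(\sum_k\frac1{\ell^Q_k+1}\Big)^{-1},
$$

*where the sum is over the $Q$-tours completed by time $n$.*

*Proof:* See Appendix F.

**Corollary 3.** *In Scenario B let $\ell_k=\lceil\sqrt k\rceil$ and $\boldsymbol\Phi^w_n=s^2\mathbf I_3$, with any $s>0$. On every bounded route, $P^{Q,*}_n\to0$ for all $Q$. Nevertheless, $\mathbf f$ is not distinguishable from any map obtained by moving room $B$ rigidly.*

*Proof:* Here $\sum_k1/(\ell_k+1)=\infty$ and $\kappa=0$. Apply Theorems 5 and 2. ∎

*Remark 2.* Take two such maps and an invariant on which they differ. No algorithm can have, for both maps and all bounded routes, a reported variance that tends to zero in probability and a NEES that is bounded in probability. Otherwise its error would tend to zero and would distinguish the maps. This applies to RI-EKF and to batch optimization alike.

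## VI. CONCLUSION

For fixed routes and schedules, the exponent $\kappa(\mathbf f)$ determines the critical variance of isotropic rotation noise within a factor of three. The tour filter converges below this range. Given speed and range bounds, it is consistent at every noise level. Convergence of the linearized covariance does not imply that the map can be recovered, even with exact Jacobians.

The exact threshold for general schedules remains open, as does the case of routes or schedules that react to the noise. The variance bound (4) is conservative, and we do not claim that the filter matches the accuracy of RI-EKF at small noise.

## APPENDIX

### A. Preliminary lemmas

Given $\mathbf f$ and $\mathbf f'$, call a set of landmarks *matched* if one rigid motion takes $\mathbf f^i$ to $\mathbf f'^i$ for every $i$ in the set.

**Lemma 1.** *A set is matched if and only if $\theta_Q(\mathbf f)=\theta_Q(\mathbf f')$ for every $Q\in\mathcal Q$ contained in it.*

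*Proof:* Necessity is clear. Conversely, equal distances give an isometry between the two configurations. If it reverses orientation, equality of the signed volumes forces all of them to vanish. The points are then coplanar, and composing with the reflection in their plane gives a rigid motion. ∎

**Lemma 2.** *Any time belongs to at most $|Q|$ of the $Q$-tours, and tours $k$ and $k+|Q|$ are disjoint. If $Q'\subset Q$ both belong to $\mathcal Q$, then $\kappa_{Q'}\ge\kappa_Q$.*

*Proof:* Tours are not nested, so their left and right endpoints increase together. Let the tour $[a,b]$ contain $t$. By minimality, some landmark of $Q$ is seen at $a$ and not in $(a,b]$. Thus $a$ is its latest sighting up to $t$, which leaves at most $|Q|$ choices for $a$. If tours $k$ and $k+|Q|$ met, all $|Q|+1$ tours from the first to the last would share a time.

Every $Q$-tour contains a $Q'$-tour, and each $Q'$-tour lies in at most $|Q|$ of the $Q$-tours. Hence $\sum_ke^{-\lambda\ell^Q_k}\le|Q|\sum_ke^{-\lambda\ell^{Q'}_k}$. ∎

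**Lemma 3.** $\mathbb E\,\mathbf U_n=\exp(-S(\mathbf w_n))$ *and* $\|\mathbf U_n\|\le e^{\gamma/2}$.

*Proof:* The law of $\boldsymbol\eta=\boldsymbol\epsilon^w_n+\mathrm i\boldsymbol\zeta$ is unchanged by multiplication by $e^{\mathrm it}$. The function $x\mapsto\exp(-S(\mathbf w_n+x\boldsymbol\eta))$ is entire, so its average over the unit circle is its value at $0$. This gives the mean. The integrals may be interchanged because the function grows at most exponentially in $|\boldsymbol\eta|$.

For real $\mathbf w$ and $\boldsymbol\zeta$, the coefficient of $x^k$ in $\exp(-S(\mathbf w+x\boldsymbol\zeta))$ has norm at most $|\boldsymbol\zeta|^k/k!$. Indeed, Duhamel's formula writes it as an integral over a simplex of volume $1/k!$. The integrand is a product of orthogonal matrices and $k$ factors $-S(\boldsymbol\zeta)$.

Set $x=\mathrm i$ and average over $\boldsymbol\zeta$, which removes the odd terms. Diagonalizing $\boldsymbol\Phi^w_n$ and applying Minkowski's inequality gives $\mathbb E|\boldsymbol\zeta|^{2k}\le(2k-1)!!\,\gamma^k$. Therefore

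$$
\|\mathbf U_n\|\le\sum_{k\ge0}\frac{(2k-1)!!\,\gamma^k}{(2k)!}=e^{\gamma/2}.\qquad∎
$$

**Lemma 4.** *The measurement read at the end of a $Q$-tour of length $\ell$ depends only on data within that tour. Its mean is $\theta_Q(\mathbf f)$. Under the bounds of Theorem 4, its variance is at most $V_Q(\ell)$.*

*Proof:* Suppose a tuple is listed in the order of its latest sightings. Its entries were created at the latest sighting of its last landmark, when the latest sightings of the others had already occurred. By induction on its size, it is built from exactly these sightings and the odometry since the first of them. This proves the first claim.

Without noise, (2) and (3) are identities for the stated geometric quantities. With noise, each stored quantity is multiplied only by independent data. The rotation is unbiased by Lemma 3, and the traces remove the bias of the squared norms. Hence the means obey the noise-free recursion.

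For the variance, say that a random scalar or vector $X$ has *type* $(a,H)$ if

$$
|\mathbb EX|\le a,\qquad\mathbb E|X-\mathbb EX|^2\le a^2(H-1).
$$

Increasing $a$ or $H$ preserves this property. Three rules hold.

1. A sum of types $(a,H)$ and $(b,H)$ has type $(a+b,H)$, by Minkowski's inequality.
2. A dot or cross product of independent vectors of types $(a,H)$ and $(b,H')$ has type $(ab,HH')$. To see this, expand both factors about their means. The three random terms are uncorrelated, and their variances add up to at most $a^2b^2(HH'-1)$.
3. If $X$ has type $(a,H)$ and is independent of $\mathbf U$, then $\mathbf UX$ has type $(a,e^\gamma H)$. By Lemma 3, its variance is at most $e^\gamma\mathbb E|X|^2-|\mathbb EX|^2\le a^2(e^\gamma H-1)$.

The data $\mathbf z$ and $\tilde{\mathbf v}$ have type $(D,K)$. Their corrected squared norms have type $(D^2,K^2)$, because $(2\nu+\nu^2)^2\le K^2-1$.

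Assign degree $1$ to $\mathbf q,\mathbf d$, degree $2$ to $\rho,\mathbf m,\mathbf e$ and squared distances, and degree $3$ to $c$ and volumes. Consider a tuple of $r$ landmarks, $j$ steps after its first sighting, and put $u=j+r$. We claim that each entry of degree $p$ has type

$$
\big((uD)^p,\ K^pe^{\gamma j}\big). \tag{7}
$$

This holds for a fresh point. Each use of (2) or (3) increases $u$ by one. The three rules then preserve (7), since $u^2+2u+1=(u+1)^2$, $u^2+u\le(u+1)^2$ and $u^3+u^2\le(u+1)^3$. At the end of a tour, $j=\ell$ and $r=|Q|$, which gives (4). ∎

The lower bounds use the affinity $\alpha=\int\sqrt{dP\,dP'}$ of two laws. It is multiplicative over independent components and does not decrease when data are processed or discarded. The two error probabilities of any test add up to at least $\alpha^2/2$ (Le Cam's inequality, [19, Ch. 2]).

Let $g_\tau$ be the centered Gaussian density of variance $\tau$. Let $\pi_{\phi,\tau}$ be the law on $\phi+2\pi\mathbb Z$ with weights proportional to $g_\tau$.

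**Lemma 5 (hidden turn).** *Let $\Theta\sim\pi_{\phi,\tau}$ be observed through $m$ readings of $\Theta/m$ with independent $\mathcal N(0,\gamma_0)$ errors. Put $u=m\gamma_0$ and $u'=\tau u/(\tau+u)$. If $u'\ge4$, the laws of the readings for any two values of $\phi$ have affinity at least $1-72e^{-u'}$. Also $\Pr(|\Theta|>b)\le3e^{-b^2/(4\tau)}$ for $b>0$.*

*Proof:* The deviations of the readings from their mean are independent of their sum $Y=\Theta+\mathcal N(0,u)$, and their law does not involve $\phi$. It therefore suffices to consider $Y$. Poisson summation gives

$$
\omega_\tau(\phi):=2\pi\sum_{x\in\phi+2\pi\mathbb Z}g_\tau(x)=1+2\sum_{j\ge1}e^{-j^2\tau/2}\cos j\phi .
$$

For $\tau\ge4$ this yields $|\omega_\tau-1|\le2.01e^{-\tau/2}\le0.28$. Since

$$
g_\tau(x)\,g_u(y-x)=g_{\tau+u}(y)\,g_{u'}\!\Big(x-\frac{\tau y}{\tau+u}\Big),
$$

the density of $Y$ is

$$
g_{\tau+u}(y)\,\frac{\omega_{u'}\big(\phi-\tau y/(\tau+u)\big)}{\omega_\tau(\phi)} .
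$$

As $\tau\ge u'$, the fraction is within $6e^{-u'/2}$ of $1$, and so is its square root. Two such densities $p,p'$ satisfy $\int(\sqrt p-\sqrt{p'})^2\le144e^{-u'}$, which is the affinity bound.

Finally, $g_\tau(x)=\sqrt2\,g_{2\tau}(x)e^{-x^2/(4\tau)}$. The tail probability is thus at most $\sqrt2\,e^{-b^2/(4\tau)}\omega_{2\tau}(\phi)/\omega_\tau(\phi)\le3e^{-b^2/(4\tau)}$. ∎

### B. Proof of Theorem 4

We prove this theorem first because Theorem 1 uses it. Fix $Q$ and drop it from the notation where possible. Let $\tilde\theta_k$ be the measurement of tour $k$, and let $V_k=V_Q(\ell_k)$. Then

$$
\hat\theta_n-\theta=\frac{M_n}{I_n},\qquad M_n=\sum_k\frac{\tilde\theta_k-\theta}{V_k},\qquad I_n=\sum_k\frac1{V_k},
$$

with sums over completed tours. The weights are deterministic. By Lemma 4, term $k$ of $M_n$ is centered and has variance at most $1/V_k$.

Split $M_n$ according to the residue of $k$ modulo $|Q|$. By Lemmas 2 and 4, each part is a sum of independent terms. The Cauchy–Schwarz inequality gives $\mathbb EM_n^2\le|Q|I_n$, which proves the two moment statements.

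Doob's $L^2$ inequality, applied to each part, gives for every $j\in\mathbb Z$

$$
\mathbb E\sup_{n:\,I_n\le2^j}M_n^2\le4|Q|2^j .
$$

This supremum exceeds $16|Q|2^j(1+j^2)/\beta$ with probability at most $\beta/(4(1+j^2))$. These probabilities sum to less than $\beta$. Outside the exceptional events, take $j=\lceil\log_2I_n\rceil$. Then $2^j<2I_n$, so $(M_n/I_n)^2\le r_n^2/\beta$. This proves (6).

The last statement of the theorem follows from the proof of Lemma 4, using (7) with $r=p=1$. ∎

### C. Proof of Theorem 1

A bounded route satisfies the bounds of Theorem 4 for some $D'\ge D$, with the same $\nu$. Replacing $D$ by $D'$ multiplies each function $V_Q$ by a constant. The argument of Appendix B therefore holds with its variance bounds multiplied by a constant. Letting $\beta\to0$ shows that

$$
Z=\sup_{Q,\,n:\ I_n^Q>0}\frac{|\hat\theta^Q_n-\theta_Q(\mathbf f)|}{r^Q_n}<\infty\quad\text{almost surely.}
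$$

Call $Q$ *good* if $\kappa_Q>\gamma$. For good $Q$, choose $\lambda\in(\gamma,\kappa_Q)$. Then $V_Q(\ell)=O(e^{\lambda\ell})$ and $\sum_ke^{-\lambda\ell^Q_k}=\infty$. Hence $I^Q_n\to\infty$ and $r^Q_n\to0$.

It follows that $\hat\theta^Q_n$ converges almost surely to the true invariant, whatever the map. Every map not congruent to $\mathbf f$ differs from it in a good invariant, so $\mathbf f$ is identifiable.

Comparing $\hat{\mathbf f}_n$ with $\mathbf f$ in (5) gives, for good $Q$,

$$
|\theta_Q(\hat{\mathbf f}_n)-\theta_Q(\mathbf f)|\le(2Z+1)\,r^Q_n\to0. \tag{8}
$$

The graph of good pairs is connected. Indeed, by Lemma 2 every good quadruple lies within one component. If there were several components, translating one far away would give a non-congruent map with the same good invariants.

By connectedness and (8), the maps $\hat{\mathbf f}_n$ are bounded once their first landmark is translated to the origin. Every limit point has the good invariants of $\mathbf f$ and is therefore congruent to $\mathbf f$. ∎

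### D. Proof of Theorem 2

*Step 1: Conflicts.* A *conflict* is a minimal interval of times whose observed landmarks form an unmatched set. By Lemma 1, this set contains some $Q$ with $\theta_Q(\mathbf f)\ne\theta_Q(\mathbf f')$. By minimality, the conflict is a $Q$-tour.

Choose $\lambda$ and $M>0$ with

$$
\kappa(\mathbf f,\mathbf f')<\lambda<\frac{\gamma_0}3,\qquad \frac{M\gamma_0}{M+1}\ge3\lambda .
$$

The sum of $e^{-\lambda\ell}$ over the lengths $\ell$ of all conflicts is then finite. So there is a time $n_0$ such that every conflict contained in $[n_0,\infty)$ has length at least $15+5/\lambda$.

If there are only finitely many conflicts, take $n_0$ beyond all of them. One rigid motion $\mathcal T$ then matches all landmarks seen from $n_0$ on. Let the two robots rest at poses related by $\mathcal T$, and go to Step 5.

Otherwise, list the conflicts in $[n_0,\infty)$ as $[a_k,b_k]$, $k\ge1$, with lengths $\ell_k$. They are not nested, so both endpoint sequences increase strictly. Put $a_0=n_0-1$.

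*Step 2: At most three conflicts overlap.* No conflict lies strictly between $a_{k-1}$ and $b_k$. Hence some rigid motion $\mathcal T_k$ matches all landmarks seen in $(a_{k-1},b_k)$. Choose it to depend only on this set of landmarks, so that only finitely many motions occur.

Put $\mathcal G_k=\mathcal T_k^{-1}\mathcal T_{k+1}$. It fixes $\mathbf f^i$ for every $i$ seen in $(a_k,b_k)$.

The motion $\mathcal T_k$ matches the landmarks seen at $a_k$. The motion $\mathcal T_{k+1}$ does not, since it would otherwise match the whole conflict. Thus $\mathcal G_k$ moves some point $\mathbf x_k=\mathbf f^i$ with $i\in O_{a_k}$.

We claim that

$$
a_{k+3}\ge b_k. \tag{9}
$$

If not, $\mathcal G_j$ fixes $\mathbf x_{j'}$ whenever $k\le j<j'\le k+3$. Considering $\mathcal G_{k+2}$ shows that $\mathbf x_{k+2}\ne\mathbf x_{k+3}$. The motion $\mathcal G_{k+1}$ fixes the line through these two points, so $\mathbf x_{k+1}$ is off that line. Then $\mathcal G_k$ fixes three non-collinear points and is the identity. This is impossible because it moves $\mathbf x_k$.

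*Step 3: Disjoint time slots.* For real $t$, define

$$
F(t)=\sum_{k\ge1}\min\Big\{1,\ \max\Big\{0,\frac{t-a_k}{\ell_k}\Big\}\Big\},\qquad J_k=\{t:\ k-1<F(t)<k\}.
$$

The function $F$ is continuous and nondecreasing, with $F(a_k)\le k-1$ and $F(b_k)\ge k$. So the slots $J_k$ are disjoint open intervals in increasing order, and $J_k\subset(a_k,b_k)$.

Let $\ell^*_k=\min_{|j-k|\le2}\ell_j$. By (9), the slope of $F$ on $(a_k,b_k)$ is at most $3/\ell^*_k$. Hence $J_k$ has length at least $\ell^*_k/3$. Also,

$$
\sum_ke^{-\lambda\ell^*_k}\le5\sum_ke^{-\lambda\ell_k}<\infty. \tag{10}
$$

If nothing is seen in $(a_k,b_k)$, no other conflict has an endpoint there, because every endpoint carries a sighting. In that case $J_k=(a_k,b_k)$.

*Step 4: The routes.* The first robot moves in the map $\mathbf f$ and the second in $\mathbf f'$. Outside the slots, the first rests at the identity pose. The second rests at $\mathcal T_k$ before slot $k$ and at $\mathcal T_{k+1}$ after it.

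The basic maneuver is as follows. Suppose the second pose equals $\mathcal T$ applied to the first, and let $\mathcal G$ be a rotation by $\phi$ about a line.

- The first robot translates to a fixed point of that line in one step. The second uses the same body-frame increment.
- Both turn in place for $m$ steps, at constant rates, about the body axis along which the first robot sees the line.
- The total angles are drawn from $\pi_{0,\tau}$ and $\pi_{\phi,\tau}$ respectively, with $\tau=Mm\gamma_0$, independently of all other turns and of the noise.

The turn leaves the first pose unchanged. Afterwards, the second pose equals $\mathcal T\mathcal G$ applied to the first.

If something is seen in $(a_k,b_k)$, then $\mathcal G_k$ has a fixed point. It is therefore a rotation, and its axis contains every landmark of $\mathbf f$ seen in that interval. During the integer times of $J_k$, perform the maneuver for $\mathcal G_k$ and translate back. For either robot, the turn does not change the body coordinates of these landmarks.

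If nothing is seen, write $\mathcal G_k$ as a product of two rotations. This is possible because every rigid motion is a product of two half-turns. Fix one such factorization for each motion that occurs. Perform the two maneuvers, dividing the available time as evenly as possible, and translate back.

In both cases the slot changes the relation between the poses from $\mathcal T_k$ to $\mathcal T_k\mathcal G_k=\mathcal T_{k+1}$. Each turn can be given $m\ge\ell^*_k/3-4\ge1$ steps. In Lemma 5 it therefore has

$$
u\ge u'=\frac{M\gamma_0m}{M+1}\ge\lambda\ell^*_k-12\lambda\ge5. \tag{11}
$$

Each robot visits finitely many positions. By Lemma 5, the rate of a turn exceeds $2\sqrt M\gamma_0$ with probability at most $3e^{-u}$. These probabilities are summable by (10) and (11). By the Borel–Cantelli lemma, both routes are almost surely bounded.

*Step 5: The data.* From time $n_0$ on, the noise-free observations are deterministic and equal for the two robots. The same holds at all times for the noise-free odometry, except for the rates of the turns.

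During a turn about a body axis $\mathbf a$, split the rotation noise into independent parts with covariances $\gamma_0\mathbf a\mathbf a^\top$ and $\boldsymbol\Phi^w_n-\gamma_0\mathbf a\mathbf a^\top$. Reveal the second part to the observer, which cannot increase the affinity.

The two laws of the enlarged data are products. They differ only in the finitely many observations before $n_0$ and in the readings covered by Lemma 5. The early observations are nonsingular Gaussians with deterministic means, so they have some affinity $\alpha_0>0$. At every time, the affinity of the data is therefore at least

$$
\alpha=\alpha_0\prod_{\text{turns}}\big(1-72e^{-u'}\big).
$$

By (10) and (11), $\alpha>0$. Take $\delta=\alpha^2/2$.

If the error probabilities of some tests tended to zero on every bounded route, their averages would tend to zero by dominated convergence. This contradicts the bound $\delta$. ∎

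### E. Proof of Theorem 3

The case $\gamma<\kappa$ is Theorem 1.

For the lower bounds, let room $B$ be rotated by $\phi$. Start both robots at the same pose on the rotation line, with the body axis $\mathbf a$ along it. During each pass, they turn in place at a constant rate. The first draws its total angle from $\pi_{0,\tau}$. The second draws it from $\pi_{\phi,\tau}$ when passing from $A$ to $B$, and from $\pi_{-\phi,\tau}$ when passing back.

The noise-free observations are then deterministic and equal. Only the readings of the turns differ, and Lemma 5 applies with $u=\gamma\ell_k$.

If $\gamma>\kappa$, take $\tau=Mu$ with $M\gamma/(M+1)>\kappa$. Then $\sum_ke^{-u'}<\infty$, so $u'\ge5$ for all but finitely many passes. Every pass has positive affinity, and hence the product of the affinities is positive. The routes are almost surely bounded as in Step 4 above, and the conclusion follows as in Step 5.

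For part 2, take $\tau=u^2$. Then $u'\ge\gamma\ell-1\ge4$. The affinity after $k$ passes is at least $1-72ke^{1-\gamma\ell}\ge0.9$, and $0.9^2/2>0.4$. ∎

### F. Proof of Theorem 5

For a $Q$-tour, choose one sighting of each landmark in $Q$. Bring these sightings into one frame by ordinary dead reckoning, and evaluate $\theta_Q$. On noise-free data this returns the true invariant, for every map and route. Its differential at the noise-free data is therefore a linear unbiased estimator in the model linearized at the ground truth.

Perturbing a sighting moves one reconstructed point. Perturbing an odometry reading moves the later points, relative to the earlier ones, by a translation or by a rotation about a robot position. The length or angle of this motion is at most the size of the perturbation. On a bounded route the lever arms are bounded, so all partial derivatives are bounded uniformly over the tours. The estimator from tour $k$ thus has variance at most $C'(\ell^Q_k+1)$.

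Average these estimators with weights proportional to $1/(\ell^Q_k+1)$. As in Appendix B, the variance of the average is at most $C'|Q|\big(\sum_k1/(\ell^Q_k+1)\big)^{-1}$. The covariance of the ideal EKF is that of the minimum variance linear unbiased estimator in the linearized model [21], so $P^{Q,*}_n$ is no larger. ∎
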